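\documentclass[10pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\PP{{\mathbb{P}}}
\def\EE{{\mathbb{E}}}
\def\ZZ{{\mathbb{Z}}}
\def\eps{{\varepsilon}}
\def\cE{{\mathcal{E}}}
\def\cP{{\mathcal{P}}}
\def\Seq{{\mathrm{SEVPPI}}}
\def\EVPI{{\mathrm{EVPI}}}
\def\EVPPI{{\mathrm{EVPPI}}}
\def\wt{{\mathrm{wt}}}

\allowdisplaybreaks

\begin{document}

\title{Planning research under uncertainty:\\
sequential EVPPI needs nearly exponentially many\\ model evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected value of partial perfect information (EVPPI) is the benefit of
learning a given set of inputs of a decision model. Multilevel Monte Carlo
estimates it at a cost which does not depend on the number of inputs. Research is
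often sequential, however, with each result determining what is studied next. We
prove that no general method can estimate the value of the best sequential plan
efficiently. For models with two decisions, outcomes $\pm1$ and $n$ independent
binary inputs, $2^{\Omega(n/\log n)}$ model evaluations are needed to tell whether
$n/2$ studies can deliver all of the value of perfect information or less than
$1\%$ of it. The bound is unconditional, applies to every adaptive randomised
estimator, and is optimal up to the factor $\log n$ in the exponent. In contrast,
all plans which are fixed in advance can be valued together with
$2^{O(\sqrt n\log n)}$ evaluations. The same construction shows that testing
whether a Boolean function is a decision tree of size $s$ requires
$s^{\Omega(1/\log\log s)}$ queries, where the earlier bounds known to us are of
order $\log s$.
\end{abstract}

\section{Introduction}

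A body which funds medical research can wait for the result of one study before
it commissions the next \citep{gwc10}. An oil company can likewise choose the site
of each exploratory well in the light of those already drilled \citep{bs06}. Both
need to know what a whole programme of investigations is worth, and which one
should come first.

Let $X=(X_1,\ldots,X_n)$ be independent uncertain inputs, let $D$ be a finite set
of decisions, and let $f_d(X)$ be the outcome of decision $d$. Learning the inputs
$X_S$ indexed by a set $S$ is worth
\[
\EVPPI(S)=\EE\left[\max_d \EE[f_d(X)\,|\,X_S]\right]-\max_d\EE[f_d(X)],
\]
and learning all of them is worth $\EVPI=\EVPPI(\{1,\ldots,n\})$. For a given $S$,
\citet{gg19} constructed a multilevel Monte Carlo (MLMC) estimator with
root-mean-square error $\eps$ and cost $O(\eps^{-2}(\log\eps)^2)$, which becomes
$O(\eps^{-2})$ under further assumptions. Their first bound treats the model as a
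black box, and its constant depends only on $|D|$ and the variances of the
outcomes.

Now suppose that each study reveals one input. A \emph{plan} selects studies one
at a time, using the results so far, and then selects a decision $\hat d$. With a
budget of $k$ studies the sequential EVPPI is
\[
\Seq_k=\sup_{\text{plans with at most $k$ studies}}\EE\big[f_{\hat d}(X)\big]
-\max_d\EE[f_d(X)].
\]
Quantities of this kind go back to \citet{miller75}. This one is an expectation
nested to depth $k$, with a maximum at every level. MLMC has been extended to
repeated nesting \citep{sw23,shk26}, with good rates in $\eps$ for each fixed
depth. That leaves open how the cost has to grow with the size of the problem.

There are reasons to hope that it grows slowly. Deep nesting is not in itself an
obstacle. If the order of the studies is prescribed then the problem is one of
optimal stopping, for which \citet{gc18} achieve any fixed accuracy at a cost
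polynomial in the horizon. Nor does the large number of possible sets $S$ force an
exponential cost. For binary inputs and outcomes, estimating
$\max_{|S|\le k}\EVPPI(S)$ is the problem known as tolerant junta testing, and
\citet{np24} and \citet{cps25} solve it with $2^{\tilde O(\sqrt k)}$ and
$2^{\tilde O(k^{1/3})}$ evaluations, respectively. Here $\tilde O$ hides
logarithmic factors.

Existing hardness results do not settle the matter. \citet{kmn02} prove an
exponential lower bound for planning in Markov decision processes by hiding a
reward behind one sequence of actions. Studies, unlike actions, have no effect on
the outcome, and the results on juntas show that even the value of a hidden set of
studies can be detected at subexponential cost. \citet{kg09} prove computational
hardness of value of information problems for explicitly given graphical models.
Such results do not bound the number of model evaluations, which is the measure of
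cost in Monte Carlo analysis.

We show that when both difficulties are present the cost is nearly exponential.
For bounded outcomes and a fixed small accuracy, the position is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
quantity & model evaluations & source\\
\hline
$\EVPPI(S)$ for one set $S$ & $O(1)$ & \citet{gg19}\\
$\EVPPI(S)$ for all sets $S$ & at most $2^{O(\sqrt n\log n)}$ & Theorem~\ref{thm:fixed}\\
$\Seq_{n/2}$ & at most $2^{O(n\log n)}$ & nested Monte Carlo\\
$\Seq_{n/2}$ & at least $2^{\Omega(n/\log n)}$ & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{center}
The last line is the main result. It holds already for binary inputs, where $2^n$
evaluations give the exact answer.

Section~\ref{sec:upper} gives the two upper bounds, which adapt known methods.
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:app} applies it
to estimation, to procedures which choose studies by simulation, to studies with a
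price, and to the testing of decision trees.

\section{Monte Carlo methods for research plans}\label{sec:upper}

\subsection{Nested estimator for sequential plans}

An \emph{estimator} knows the distribution of $X$ and may evaluate the vector
$(f_d(x))_{d\in D}$ at any points $x$, chosen adaptively and at random. Its cost
is the number of evaluations, and all other computation is free. A plan, on the
other hand, may depend on the whole model, but it sees only the inputs which it
has studied. We say that it has \emph{read} these inputs. A \emph{state} $\xi$
consists of the inputs read so far and their values, and $|\xi|$ is their number.
Given the state reached by a plan, the unread inputs are still independent with
their original distributions. Randomised plans are mixtures of deterministic ones,
so allowing them does not change $\Seq_k$.

Assume that $|f_d|\le1$. With $j$ studies left, the best expected outcome satisfies
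\[
V_0(\xi)=\max_d\EE[f_d(X)\,|\,\xi],\qquad
V_j(\xi)=\max_i\EE[V_{j-1}(\xi,X_i)\,|\,\xi].
\]
As in \citet{kmn02}, replace each expectation recursively by an average of $M$
independent samples. Let $e_j$ be the largest root-mean-square error at depth $j$.
Each of the $n$ averages at that depth has bias at most $e_{j-1}$ and variance at
most $1/M$, so
\[
e_0\le\sqrt{|D|/M},\qquad e_j\le e_{j-1}+\sqrt{n/M}.
\]
Accuracy $\eps$ is therefore reached with $M=O((k^2n+|D|)\eps^{-2})$, at a cost of
$O(M(nM)^k)$. For fixed $\eps$ and $|D|$ this is $2^{O(n\log n)}$.

\subsection{Estimator for plans fixed in advance}

If the studies are chosen together, the same evaluations can serve every choice.
The next theorem carries the local estimator of \citet{np24} over from binary
inputs to arbitrary independent ones.

\begin{theorem}\label{thm:fixed}
Let $n,|D|\ge2$, $|f_d|\le1$ and $0<\eps<1$. There is an estimator with cost
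$\exp\big(O(\sqrt n\,\log n\,\log(|D|/\eps))\big)$ which, with probability at
least $0.99$, gives all $2^n$ values $\EVPPI(S)$ to within $\eps$.
\end{theorem}

\begin{proof}
Let $P_B$ be the operator which integrates out $X_B$. These operators are
commuting orthogonal projections on $L^2$. Hence
$N_S=\sum_{i\notin S}(I-P_{\{i\}})$ has its spectrum in $\{0,\ldots,n\}$, and the
projection onto its kernel is $\EE[\,\cdot\,|\,X_S]$. Put $\eta=\eps/(8\sqrt{|D|})$.
A rescaled Chebyshev polynomial $q$ of degree $\nu=O(\sqrt n\log(1/\eta))$ has
$q(0)=1$ and $|q|\le\eta$ on $[1,n]$, and so
\[
\big\|q(N_S)f_d-\EE[f_d\,|\,X_S]\big\|_2\le\eta .
\]
For $j\le n$, the $j$th forward difference $q_j$ of $q$ at $0$ satisfies
$|q_j|\le2^j$. Newton's formula gives
\[
q(N_S)=\sum_{A\cap S=\emptyset,\ |A|\le\nu}q_{|A|}\prod_{i\in A}(I-P_{\{i\}})
=\sum_{|B|\le\nu}c_{S,B}P_B,
\]
with $\sum_B|c_{S,B}|\le H:=(4n+1)^\nu$.

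Draw $X$. For each of the at most $H$ sets $B$, estimate $P_Bf_d(X)$ from
$\lceil H^2/\eta^2\rceil$ evaluations in which $X_B$ is redrawn. For every $S$,
combining these with the weights $c_{S,B}$ estimates $\EE[f_d\,|\,X_S]$ with $L^2$
error at most $2\eta$. The maximum over $d$, clipped to $[-1,1]$, then estimates
$\EE[\max_d\EE[f_d\,|\,X_S]]$ with bias at most $2\eta\sqrt{|D|}=\eps/4$. Average
$O(n\eps^{-2})$ independent repetitions. By Hoeffding's inequality, all $2^n$
averages have error at most $\eps/2$ with probability at least $0.99$. Subtracting
the average for $S=\emptyset$ gives the result, at a cost of
$O(nH^3\eps^{-2}\eta^{-2})$.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}

By a \emph{binary model} we mean one in which $X$ is uniform on $\{0,1\}^n$ and
there are two decisions with outcomes $f$ and $-f$, where
$f:\{0,1\}^n\to\{-1,1\}$ has mean zero. For such a model $\EVPI=1$, and $\Seq_k$
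is the largest value of $\EE\,\big|\EE[f\,|\,\xi]\big|$, where $\xi$ is the final
state of a plan with at most $k$ studies.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $r\ge2$,
$\Delta\ge1$ and $k\ge C\Delta\, r\log r$ be integers, and let $n=2k$. Then there
are two probability distributions $\cP_+$ and $\cP_-$ on binary models with $n$
inputs such that
\begin{itemize}
\item[i)] $\Seq_k=1$ for every model in the support of $\cP_+$;
\item[ii)] $\Seq_{k+\Delta}\le2^{-\Delta}$ for every model in the support of $\cP_-$;
\item[iii)] the values of $f$ at any set of fewer than $2^r$ points have the same
joint distribution under $\cP_+$ and $\cP_-$.
\end{itemize}
\end{theorem}

\noindent
{\it Comment: for fixed $\Delta$ one can take $r$ of order $n/\log n$. The number
$2^r$ remains superpolynomial in $n$ even if the budget may be exceeded by
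$\Delta\approx k/(\log k)^2$ studies.}

\medskip
The main ideas of the proof are these.
\begin{itemize}
\item We begin with a game of $r$ stages, in each of which a player makes a move
and then receives a random challenge. A table specifies the winning condition. It
shares a secret recursively, in the manner of \citet{shamir79} and \citet{bl90},
so that fewer than $2^r$ entries reveal nothing about whether the game can be won.
As in the sum-check protocol \citep{lfkn92}, a player who starts from the wrong
value is unlikely ever to correct it.

\item A model cannot see the moves of a plan, so a move must be expressed by what
the plan leaves unread. Consider, modulo 2,
\[
\chi=z_1+z_3+(z_1+z_2)(z_3+z_4),
\]
which is a form of the four-variable function of \citet{ambainis06}. It can be
found by reading either of the pairs $(z_1,z_2)$ and $(z_3,z_4)$, and then one bit
of the other. It cannot be found without reading one whole pair. To save a study,
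a plan must therefore choose a side before it is sure of $\chi$.

\item Placing this function on the edges of a graph forces the vertices with
unread bits to form an independent set, and independent sets can express the
winning condition. Reductions of a related kind underlie NP-hardness results for
decision trees \citep{zb00,kst23}.

\item The location of each challenge depends on values of $\chi$, which forces the
move to come first. Independent copies and an error-correcting code then widen the
gap and reduce the number of decisions to two.
\end{itemize}
All implied constants in this section are absolute, and we make no attempt to keep
them small.

\subsection{A game whose value is hidden}

Put $w=\lceil200\ln(16r)\rceil$. Fix indices $i(j,l)\in\{1,\ldots,w\}$, for
$j\le w$ and $l\le110$, such that
\begin{equation}\label{eq:expand}
|A|\ge w/8\quad\Longrightarrow\quad
\big|\{j:\ i(j,l)\in A\text{ for some }l\}\big|\ge9w/10
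\end{equation}
for all $A\subseteq\{1,\ldots,w\}$. Such indices exist. If they are drawn
independently and uniformly, a union bound over $A$ and over the set of missed $j$
shows that \eqref{eq:expand} fails with probability at most $4^w(7/8)^{11w}<1$.

Positions $s$ and moves $b$ are vectors in $\ZZ_3^w$. A \emph{challenge} $\omega$
is a string of $\ell=111w$ bits, which we regard as signs
$\sigma_i,\sigma_{jl}\in\{-1,1\}$. The next position $T(s,b,\omega)\in\ZZ_3^w$ is
given by
\[
u_i=s_i+\sigma_ib_i,\qquad
T(s,b,\omega)_j=\sum_{l=1}^{110}\sigma_{jl}\,u_{i(j,l)} .
\]
For fixed $\omega$ this is linear in $(s,b)$. Write
$\boldsymbol\omega=(\omega_1,\ldots,\omega_r)$, and let
$\Phi(b_1,\ldots,b_r;\boldsymbol\omega)$ be the position reached after $r$ stages
from the position $0$.

A \emph{strategy} $\beta$ assigns a move to each history
$(\omega_1,\ldots,\omega_{t-1})$, $1\le t\le r$. Let
$\theta_{s,\beta}(\boldsymbol\omega)$ be the final position when $\beta$ is followed
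from the initial position $s$. We call the table $\theta=\theta_{s,\beta}$
\emph{good} if $s=0$ and \emph{bad} if $s=(1,\ldots,1)$. The moves $b_1,\ldots,b_r$
\emph{win} if
\[
\Phi(b_1,\ldots,b_r;\boldsymbol\omega)=\theta(\boldsymbol\omega).
\]
Against a good table, following $\beta$ always wins.

\begin{lemma}\label{lem:sound}
Fix a bad table. Let $b_t,\omega_t$ be random variables such that each $\omega_t$
is uniform and independent of $(b_1,\ldots,b_t,\omega_1,\ldots,\omega_{t-1})$. Then
the moves win with probability at most $1/8$.
\end{lemma}

\begin{proof}
Let $\wt$ denote the number of non-zero coordinates. We first show that for fixed
$s,b$ and uniform $\omega$,
\begin{equation}\label{eq:weight}
\wt(s)\ge2w/5\quad\Longrightarrow\quad
\PP\big[\wt(T(s,b,\omega))<2w/5\big]\le2e^{-w/200}.
\end{equation}
If $s_i\ne0$ then $s_i+b_i$ and $s_i-b_i$ are not both zero, so $\EE[\wt(u)]\ge w/5$.
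The $u_i$ are independent, and Hoeffding's inequality gives
$\PP[\wt(u)<w/8]\le e^{-w/200}$. Now fix $u$ with $\wt(u)\ge w/8$. By
\eqref{eq:expand}, at least $9w/10$ coordinates of $T$ contain a non-zero term.
Changing the sign of that term changes the coordinate, which is therefore non-zero
with probability at least $1/2$. The coordinates are independent given $u$, and a
second use of Hoeffding's inequality, with deviation $w/20$, proves
\eqref{eq:weight}.

Let $\delta_t$ be the position reached by $\beta$ from $(1,\ldots,1)$ after $t$
stages, minus the position reached by $b_1,\ldots,b_t$ from $0$. Then
$\wt(\delta_0)=w$ and, by linearity,
\[
\delta_t=T\big(\delta_{t-1},\ \beta(\omega_1,\ldots,\omega_{t-1})-b_t,\ \omega_t\big).
\]
The pair formed by the first two arguments is independent of $\omega_t$. Hence
\eqref{eq:weight} gives $\PP[\delta_r=0]\le2re^{-w/200}\le1/8$.
\end{proof}

\begin{lemma}\label{lem:hide}
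Let the moves of $\beta$ be independent and uniform. Then the joint distribution
of any set of fewer than $2^r$ entries of $\theta_{s,\beta}$ does not depend on $s$.
\end{lemma}

\begin{proof}
Keep $w$ fixed and use induction on the number of stages, the case $r=0$ being
empty. Group the entries according to $\omega_1$. At most one group has $2^{r-1}$
or more entries, and we call it large. Given the first move $b$ of $\beta$, the
groups are independent. Each comes from a table with $r-1$ stages, a uniform
strategy and initial position $T(s,b,\omega_1)$. By induction, the conditional
distribution of a group which is not large depends on neither $s$ nor $b$. That of
the large group depends on them only through $T(s,b,\omega_1)$, for one particular
$\omega_1$. Since $b$ is uniform, so is $u$, and hence the distribution of this
position does not depend on $s$.
\end{proof}

\subsection{Expressing the game through unread inputs}

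The function $\Phi$ is computed by a Boolean circuit with $m=O(rw)$ nodes, counting
both input nodes and gates. Elements of $\ZZ_3$ are coded by two bits, with the
spare code read as $0$ in the moves. By inserting copy gates we may assume that
each gate has one or two incoming wires, that each node has at most two outgoing
wires, and that the outputs are distinct gates.

We form a graph with one \emph{cell} of vertices for each node. The cell of an
input node has two vertices, with values $0$ and $1$. The cell of a gate has one
vertex for each assignment to its incoming wires, and the value of that vertex is
the resulting output. Any two vertices of a cell are joined by an edge. For each
wire, a vertex at its source is also joined to each vertex at its target which
assigns a different value to the wire. All degrees lie between $1$ and $19$.

A \emph{selection} is an independent set with one vertex in each cell. Selections
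correspond one-to-one to evaluations of the circuit. Given a table $\theta$ and
challenges $\boldsymbol\omega$, a vertex is \emph{barred} if either
\begin{itemize}
\item it lies in the cell of a challenge bit, and its value disagrees with
$\boldsymbol\omega$; or
\item it lies in the cell of an output, and its value disagrees with
$\theta(\boldsymbol\omega)$.
\end{itemize}
The selections with no barred vertex are thus exactly those which encode
$\boldsymbol\omega$ together with winning moves. Let $\cE(v)$ be the set of edges
at the vertex $v$. Let $\cE_t$ be the set of $2w$ disjoint edges which lie inside
the cells of the bits of $b_t$.

We can now define the inputs, which are independent fair bits. Each vertex $v$ has
one bit $z_{v,p}$ for each $p\in\{0,1\}^{\cE(v)}$, and $N$ denotes the total number
of these. Each stage $t$ has two \emph{registers} $R_{t,0},R_{t,1}$ of $\ell$ bits.
Working modulo 2, put
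\begin{equation}\label{eq:chi}
\alpha_v=\sum_pz_{v,p},\qquad
\chi_e=\sum_pp_ez_{u,p}+\sum_pp_ez_{v,p}+\alpha_u\alpha_v
\quad\text{for each edge }e=uv.
\end{equation}
Addresses $a_t$ and challenges $\omega_t$ are defined recursively by
\begin{equation}\label{eq:address}
a_t=\sum_{e\in\cE_t}\chi_e+\mathrm{par}(\omega_{t-1}),\qquad
\omega_t=R_{t,a_t},
\end{equation}
where $\mathrm{par}$ is the sum of the bits and $\mathrm{par}(\omega_0)=0$. We call
$R_{t,1-a_t}$ the \emph{unused} register. Finally let $\gamma_v=\alpha_v$ if $v$ is
barred and $\gamma_v=0$ otherwise, and set
\[
F=\big((\chi_e)_e,\ \boldsymbol\omega,\ (\gamma_v)_v\big)\in\{0,1\}^h,
\qquad k_0=N-m+r\ell .
\]
Both $h$ and $k_0$ are $O(rw)$. The number of inputs is $N+2r\ell$, which is at most
$2k_0$ because $N\ge2m$. Note that $\boldsymbol\omega$ does not depend on the table,
and that a value of $F$ depends on the table only through the single entry
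$\theta(\boldsymbol\omega)$.

A quantity is \emph{determined} in a state if it takes the same value for all
values of the unread inputs.

\begin{lemma}\label{lem:good}
If the table is good, then there is a plan which always determines $F$ with $k_0$
studies.
\end{lemma}

\begin{proof}
Once all the bits at $u$ have been read, the value of $\chi_e$ for $e=uv$ is a
known constant plus
\begin{equation}\label{eq:linear}
\sum_p(p_e+\alpha_u)\,z_{v,p}.
\end{equation}
At stage $t$ the plan knows $\omega_1,\ldots,\omega_{t-1}$, and selects the vertices
which encode the move $\beta(\omega_1,\ldots,\omega_{t-1})$. For each $e=uv\in\cE_t$
with $v$ selected, it reads all the bits at $u$, and then those $z_{v,p}$ with
$p_e\ne\alpha_u$. This determines $a_t$, and it reads $R_{t,a_t}$.

The moves win, so after stage $r$ these vertices extend to a selection with no
barred vertex. The plan reads all remaining bits at vertices outside the selection.
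For a selected vertex $v$, define $p(v)$ by $p(v)_{uv}=\alpha_u$ for each neighbour
$u$. This is now known, since no neighbour is selected, and the bit $z_{v,p(v)}$
has not been read. The plan reads all the other bits at $v$.

By \eqref{eq:linear}, every $\chi_e$ is determined. So is every $\gamma_v$, because
the barred vertices have been read in full. The plan has read $N-m$ vertex bits and
$r\ell$ register bits.
\end{proof}

For a bad table we have to allow for all plans, including those which work out of
order or guess. Let
\[
G(\xi)=\max_y\PP[F=y\,|\,\xi],
\]
and define the constant $\mu>1$ by $\mu^{2^{20}}=(4/3)^{1/74}$. A vertex is
\emph{open} if it has an unread bit. A state is \emph{perfect} if $F$ is determined
and $|\xi|\le k_0$.

We use two elementary facts. The first is the minimum distance of the second-order
Reed--Muller code: a non-constant polynomial of degree at most $2$ in fair bits,
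modulo 2, takes each value with probability at least $1/4$. The second is that
\begin{equation}\label{eq:open}
\text{if both ends of $e$ are open, then $\chi_e$ is not determined.}
\end{equation}
Indeed, the product of one unread bit from each end occurs in \eqref{eq:chi} with
coefficient $1$.

\begin{lemma}\label{lem:state}
In a perfect state, the used registers have been read in full, no bit of an unused
register has been read, and the open vertices form a selection with no barred
vertex. Every other state satisfies
\[
G(\xi)\,\mu^{k_0-|\xi|}\le1/\mu .
\]
\end{lemma}

\begin{proof}
Call an edge $e$ \emph{loose} if $\chi_e$ is not determined, and let $J$ be the
number of loose edges. Suppose that a vertex has two unread bits $z_{v,p}$ and
$z_{v,p'}$. Changing both preserves $\alpha_v$, and changes $\chi_e$ for any $e$ with
$p_e\ne p'_e$. So a vertex which meets no loose edge has at most one unread bit. By
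\eqref{eq:open}, each cell contains at most one open vertex of this kind. There are
at most $2J$ other vertices, each with at most $2^{19}$ bits. Hence at most
$m+2^{20}J$ vertex bits are unread.

Let $y$ be a most likely value of $F$. It specifies challenges $\omega_t^y$ and,
through \eqref{eq:address}, addresses $a_t^y$. Let $Q$ be the number of unread bits
in the registers $R_{t,a_t^y}$, and let $Q'$ be the number of bits read in the other
registers. Then
\begin{equation}\label{eq:count}
|\xi|\ge k_0-2^{20}J-Q+Q'.
\end{equation}
Each edge meets at most $36$ others, so there are at least $J/37$ pairwise disjoint
loose edges. Given $\xi$, their values $\chi_e$ are independent of each other and of
the registers, and none takes a given value with probability above $3/4$. The event
$F=y$ prescribes all of them, and it requires $R_{t,a_t^y}=\omega_t^y$ for every $t$.
Therefore
\begin{equation}\label{eq:guess}
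G(\xi)\le(3/4)^{J/37}\,2^{-Q}\le(3/4)^{(J+Q)/37}.
\end{equation}
If $J+Q\ge1$ then the state is not perfect, and \eqref{eq:count} and \eqref{eq:guess}
give
\[
G(\xi)\,\mu^{k_0-|\xi|}\le(3/4)^{(J+Q)/74}\le1/\mu.
\]

Suppose that $J=Q=0$. By induction on $t$, all addresses and challenges are
determined and agree with $y$, so the set of barred vertices is determined. By
\eqref{eq:count} we have $|\xi|\ge k_0$, and the claim is clear if $|\xi|>k_0$. If
$|\xi|=k_0$ then $Q'=0$ and every cell has exactly one open vertex. By
\eqref{eq:open}, these vertices form a selection. If one of them is barred, its
$\gamma_v$ is uniform and $G(\xi)\le1/2\le1/\mu$. If none is barred, the state is
perfect and has the stated form.
\end{proof}

\begin{lemma}\label{lem:bad}
If the table is bad, then every plan ends in a perfect state with probability at
most $7/8$. Consequently its final state $\xi$ satisfies
\[
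\EE\big[G(\xi)\,\mu^{k_0-|\xi|}\big]\le\rho:=\frac78+\frac1{8\mu}<1 .
\]
\end{lemma}

\begin{proof}
We may take the plan to be deterministic. Say that stage $t$ has been \emph{entered}
once a bit of $R_{t,0}$ or $R_{t,1}$ has been read. Call such a reading
\emph{premature} if $a_t$ is not determined just before it.

Consider a state reached without any premature reading. For each $t$ there are two
possibilities.
\begin{itemize}
\item[a)] $t\ge2$ and stage $t-1$ has not been entered. The address $a_{t-1}$ does
not depend on the registers of stage $t-1$. So $\mathrm{par}(\omega_{t-1})$ is
uniform given all the other inputs, and $a_t$ is uniform.
\item[b)] $t=1$, or stage $t-1$ has been entered and so $a_{t-1}$ is determined.
As a function of the unread inputs, $a_t$ is then $\sum_{e\in\cE_t}\chi_e$ plus an
affine function of register bits. In particular it has degree at most $2$.
\end{itemize}
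In both cases, if $a_t$ is not determined then it takes each value with probability
at least $1/4$. Given that there is a first premature reading, it therefore falls in
an unused register with probability at least $1/4$. By Lemma~\ref{lem:state},
\begin{equation}\label{eq:premature}
\PP[\text{some reading is premature and the final state is perfect}]\le3/4 .
\end{equation}

To deal with the other runs, modify the plan so that it stops instead of making a
premature reading. Let $\xi_t$ be its state just before it enters stage $t$, or its
final state if it never does. By a), the stages are entered in order, so
$\xi_1,\ldots,\xi_r$ occur in that order. Define a move $b_t$ from $\xi_t$ as
follows. Each bit is the value of the open vertex in its cell if there is exactly
one, and is $0$ otherwise.

The variables $b_1,\ldots,b_t$, $\omega_1,\ldots,\omega_{t-1}$ and $a_t$ are all
functions of the inputs outside $R_{t,0}$ and $R_{t,1}$. Given those inputs,
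$\omega_t=R_{t,a_t}$ is uniform. Lemma~\ref{lem:sound} therefore shows that these
moves win with probability at most $1/8$.

Suppose that the final state is perfect. Then every stage is entered, so $a_t$ is
determined in $\xi_t$ and case b) applies there. The terms $\chi_e$, $e\in\cE_t$, and
the affine term depend on disjoint sets of inputs, so each of them is determined. By
\eqref{eq:open}, each cell of $b_t$ has at most one open vertex in $\xi_t$. It has
exactly one in the final state, which must be the same vertex. The final selection
thus encodes $b_1,\ldots,b_r$, and since it has no barred vertex, these moves win.

Adding $1/8$ to \eqref{eq:premature} gives the first claim. A perfect state has
$|\xi|=k_0$ and $G(\xi)=1$, so the second follows from Lemma~\ref{lem:state}.
\end{proof}

\subsection{Construction of the decision model}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take
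\[
L=\left\lceil\Delta\,\frac{\log(2\mu)}{\log(1/\rho)}\right\rceil=O(\Delta)
\]
copies of $F$ on disjoint inputs, each with its own table, and let
$\mathbf F\in\{0,1\}^{Lh}$ be the list of their values. The $L$ strategies are
independent and uniform. All the tables are good under $\cP_+$, and all are bad
under $\cP_-$.

Put $K=Lk_0$ and $\Lambda=k-K$. Since $h$ and $k_0$ are $O(r\log r)$, a large enough
$C$ ensures that
\[
\Lambda\ge8(Lh+K+\Delta).
\]
A Hamming ball of radius $\Lambda/4$ fills at most a fraction $e^{-\Lambda/8}$ of
$\{0,1\}^\Lambda$. Greedy choice therefore gives a code
$\phi:\{0,1\}^{Lh}\to\{0,1\}^\Lambda$ in which any two words differ in more than
$\Lambda/4$ places. With $2\Lambda$ new inputs $Y_{j,0},Y_{j,1}$, define
\[
f=\prod_{j=1}^\Lambda(-1)^{Y_{j,\phi(\mathbf F)_j}} .
\]
This has mean zero. It has at most $2K+2\Lambda=2k$ inputs, and we add irrelevant
inputs to make $n=2k$.

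For i), Lemma~\ref{lem:good} determines $\mathbf F$ with $K$ studies, and $\Lambda$
more determine $f$.

For iii), the value of $f$ at a given point depends on one entry of each table, and
the location of that entry does not depend on the tables. The tables are independent,
so the claim follows from Lemma~\ref{lem:hide}.

For ii), fix any bad tables. We first show that a plan which reads at most $K+\Delta$
inputs of $\mathbf F$, and then guesses its value, satisfies
\begin{equation}\label{eq:product}
\PP[\text{the guess is correct}]\le2^{-\Delta}.
\end{equation}
The argument is of the kind used for direct product theorems
\citep[see][]{drucker12}. For a state $\xi$ of copy $j$, let $U_j(\xi)$ be the largest
value of $\EE[G_j(\xi')\mu^{k_0-|\xi'|}]$ over plans on that copy which start in $\xi$,
where $\xi'$ is the final state and $G_j$ is the function $G$ for copy $j$. Stopping at
once shows that $U_j(\xi)\ge G_j(\xi)\mu^{k_0-|\xi|}$. Reading any one input and then
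continuing optimally shows that a reading cannot increase $U_j$ in expectation. By
Lemma~\ref{lem:bad}, the initial value of $U_j$ is at most $\rho$.

Each reading changes the state $\xi^j$ of just one copy, so $\prod_jU_j(\xi^j)$ is a
supermartingale under any plan. In the final state $\sum_j|\xi^j|\le K+\Delta$, and the
copies are conditionally independent. Hence
\[
\PP[\text{the guess is correct}]
\le\EE\Big[\prod_jG_j(\xi^j)\Big]
\le\mu^{\Delta}\,\EE\Big[\prod_jU_j(\xi^j)\Big]
\le\mu^\Delta\rho^L\le2^{-\Delta},
\]
which is \eqref{eq:product}.

Now consider a plan for $f$ with at most $k+\Delta$ studies and final state $\xi$. Call
a value $y\in\{0,1\}^{Lh}$ \emph{covered} if all $\Lambda$ bits $Y_{j,\phi(y)_j}$ have
been read. Covering two values would take more than $\Lambda+\Lambda/4>k+\Delta$
studies, so at most one is covered. Given $\xi$ and all the inputs of $\mathbf F$, the
mean of $f$ is zero unless $\mathbf F$ is covered. Therefore
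\[
\EE\,\big|\EE[f\,|\,\xi]\big|\le\PP[\mathbf F\text{ is covered}].
\]
A run which covers a value reads at most $K+\Delta$ inputs of $\mathbf F$. Fix all the
other inputs, stop the plan if it is about to exceed this number, and let it guess the
covered value if there is one. By \eqref{eq:product}, the right-hand side is at most
$2^{-\Delta}$. This proves ii).
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Valuing and choosing research plans}

Part iii) of Theorem~\ref{thm:main} also covers adaptive algorithms. Once the random
choices of an algorithm are fixed, the probability of a given sequence of answers is
the probability that $f$ takes given values at given points. An algorithm which makes
fewer than $2^r$ evaluations thus has exactly the same output distribution under
$\cP_+$ and $\cP_-$.

Besides a fixed budget, we consider the case in which any number of studies may be
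bought at a price $\lambda$ each. The net value of research is then
\[
\mathrm{NET}_\lambda=\sup_{\text{plans}}\EE\big[f_{\hat d}(X)-\lambda|\xi|\big]
-\max_d\EE[f_d(X)],
\]
where $\xi$ is the final state.

\begin{corollary}\label{cor:voi}
There is a constant $c>0$ such that the following hold for all sufficiently large even
$n$ and all sufficiently small $\eps$.
\begin{itemize}
\item[i)] An estimator of $\Seq_{n/2}$ with root-mean-square error at most $1/10$ on
every binary model with $n$ inputs has expected cost at least $2^{cn/\log n}$ on one of
them.
\item[ii)] Suppose that a procedure chooses at most $n/2$ studies and then a decision,
and that it evaluates the model at most $2^{cn/\log n}$ times along the way. Then there
is a binary model with $\Seq_{n/2}=\EVPI$ on which it gains less than $1\%$ of $\EVPI$.
\item[iii)] There are a price $\lambda$ and a number of inputs
$n_\eps=O(\eps^{-1}|\log\eps|)$ such that an estimator of $\mathrm{NET}_\lambda$ with
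root-mean-square error at most $\eps$ on every binary model with $n_\eps$ inputs has
expected cost at least $\exp(c\,\eps^{-1}/|\log\eps|)$ on one of them.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that the values of a quantity on the support of $\cP_+$ exceed those on the
support of $\cP_-$ by at least $8\eps$. Suppose also that an estimator has
root-mean-square error at most $\eps$ and expected cost at most $2^r/4$ on all these
models. Accept if it finishes with fewer than $2^r$ evaluations and returns a value
above the middle of the gap. By Markov's inequality, the probability of acceptance is at
least $11/16$ under $\cP_+$ and at most $1/16$ under $\cP_-$. This is impossible, so the
expected cost exceeds $2^r/4$ on some model. Taking $\Delta=7$ and $r$ of order
$n/\log n$ proves i).

For ii), use the same parameters. An algorithm can draw $X$, simulate the procedure and
find its outcome with one more evaluation. The mean outcome is therefore the same under
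$\cP_+$ and $\cP_-$. For a fixed model the procedure is a randomised plan, so under
$\cP_-$ this mean is at most $2^{-7}<0.01$. The same bound then holds for some model in
the support of $\cP_+$.

For iii), given $r$, take $k=\lceil C\Delta r\log r\rceil$ with $\Delta=O(\log r)$ large
enough that $2^{-\Delta}\le1/(2k)$, and put $\lambda=1/(2k)$. Under $\cP_+$ we have
$\mathrm{NET}_\lambda\ge1/2$. Under $\cP_-$, the runs of a plan with at most $k+\Delta$
studies contribute at most $2^{-\Delta}$ to its expected outcome. To see this, stop the
other runs at $k+\Delta$ studies and let them decide by a coin toss. Each of those other
runs has net outcome at most $1-\lambda(k+\Delta+1)$, which is non-negative. Hence
\[
\mathrm{NET}_\lambda\le2^{-\Delta}+\frac12-\frac{\Delta+1}{2k}
\le\frac12-\frac{\Delta}{2k}.
\]
The gap $\Delta/(2k)$ is of order $1/(r\log r)$, so it is at least $8\eps$ for a suitable
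$r$ of order $\eps^{-1}/|\log\eps|$. The first paragraph completes the proof.
\end{proof}

Part ii) applies to myopic rules, rollout, tree search and any surrogate fitted to model
runs. Part iii) should be compared with the dimension-independent cost
$O(\eps^{-2}(\log\eps)^2)$ of a single EVPPI. No bound which is polynomial in $n$ and
$\eps^{-1}$ can hold for the net value of sequential research.

\begin{remark}
The lower bound does not depend on the inputs being discrete. For independent standard
normal inputs, apply $f$ to their signs. The magnitudes are independent of the signs and
serve only to randomise a plan, so $\Seq_k$ is unchanged. The model can also be made
infinitely differentiable, by multiplying it by $\prod_i\psi(X_i)$. Here $\psi$ is a
smooth even function with values in $[0,1]$ which vanishes near $0$ and equals $1$ outside
$[-\eta,\eta]$. This changes $\Seq_k$ by at most $n\eta$, and each evaluation still
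involves at most one value of $f$.
\end{remark}

\subsection{Testing decision trees}

A deterministic plan for a binary model is a decision tree, whose size is its number of
leaves. A \emph{tester} for size $s$ and distance $\kappa$ queries a Boolean function. It
must accept with probability at least $2/3$ if the function is computed by a tree of size
at most $s$. It must reject with probability at least $2/3$ if the function differs from
every such tree on at least a fraction $\kappa$ of the inputs.

This problem was studied by \citet{dlm07}. For fixed $\kappa$ it can be solved with
$\tilde O(s)$ queries \citep{cgm11,bshouty20}. The best earlier lower bounds known to us
for testers with two-sided error are of order $\log s$ \citep{cgm11,bbm12}.
Theorem~\ref{thm:main} closes most of this exponential gap.

\begin{corollary}\label{cor:trees}
For every fixed $0<\kappa<1/2$, an adaptive tester for size $s$ and distance $\kappa$ needs
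$s^{\Omega(1/\log\log s)}$ queries, even for functions of at most $2\log_2s$ variables.
Similarly, testing for depth $k$ needs $2^{\Omega(k/\log k)}$ queries.
\end{corollary}

\begin{proof}
Let $k=\lfloor\log_2s\rfloor$, fix $\Delta$ with $3\cdot2^{-\Delta}\le1-2\kappa$, and take
$r$ of order $k/\log k$. A function from $\cP_+$ has a tree of depth at most $k$, and so of
size at most $s$. In any tree with fewer than $2^{k+1}$ leaves and no repeated queries on a
path, a random input reaches depth greater than $k+\Delta$ with probability at most
$2^{-\Delta}$. Cutting the tree at that depth changes its correlation with $f$ by at most
$2\cdot2^{-\Delta}$. For $f$ from $\cP_-$ the correlation is therefore at most
$3\cdot2^{-\Delta}$, and the distance is at least $\kappa$. A tester for either property
thus distinguishes $\cP_+$ from $\cP_-$, and needs at least $2^r$ queries.
\end{proof}

\section{Conclusions}

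We have shown that the value of the best sequential research plan for a black-box model
with $n$ independent inputs costs $2^{n^{1+o(1)}}$ evaluations in the worst case, at a fixed
accuracy. No refinement of MLMC, quasi-Monte Carlo or regression can change this power of
$n$ without further assumptions on the model. For plans fixed in advance the corresponding
power is at most $1/2$. The difficulty therefore comes from letting the result of one study
determine the choice of the next.

The hard models are artificial and the constants are very large, so the theorem does not
predict the cost for any particular medical or geological model. It shows that a guarantee
for sequential planning has to use more than independence, boundedness and a small number
of decisions.

The following questions remain open:
\begin{itemize}
\item whether the cost for binary inputs is $2^{\Theta(n)}$ or $2^{o(n)}$; our factor
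$\log n$ arises because each stage of the game must defeat a guess with probability
$1-O(1/r)$;

\item whether the problem becomes easy if the budget may be exceeded by a constant factor,
a case in which Theorem~\ref{thm:main} gives no growing bound; when $k$ studies determine a
binary model, \citet{blt22} obtain polynomial cost with a budget of order $k^3$;

\item which properties of practical models, such as monotonicity or interactions of low
order, allow sequential plans to be valued at polynomial cost.
\end{itemize}

\end{document}
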